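\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Vote Buying under Aggregate Uncertainty\\ Can Be No Better than Drawing Lots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large group of agents with private values and quasilinear preferences has to pick one of $m$ alternatives. The efficiency theorems for quadratic voting assume that the agents know the distribution of values. Can any way of pricing votes achieve efficiency when this distribution is uncertain? We consider all simultaneous-move mechanisms in which an agent's payment, apart from rebates she cannot influence, depends only on her own ballot. For every $m\ge2$ and $\varepsilon>0$ we construct an open set of environments, with finitely many types and a smooth common prior, on which all of them fail. In large groups, every equilibrium of every such mechanism selects the utilitarian optimum with probability at most $1/m+\varepsilon$, even if the mechanism is designed for the environment. In other environments, for $m\ge100$, none attains more than the fraction $20/\sqrt m$ of optimal expected welfare. This order in $m$ is exact for the benchmark $w\cdot P\{\text{optimal welfare}\ge w\}$: a budget-balanced quadratic mechanism with vanishing transfers, priced for the target $w$, secures the fraction $1/(36\sqrt m)$ of this benchmark in every equilibrium of every finite-type environment.
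\end{abstract}

\section{Introduction}

Suppose that a large group wants its decisions to reflect how strongly its members care about the alternatives. A natural procedure is to sell influence. The group posts a price for each possible ballot, every member buys the ballot she likes best, and her payment is handed to the others. The budget is then balanced, and each member knows what she will be charged when she votes. We call any procedure with prices of this kind a \emph{posted-price mechanism}.

When values are drawn independently from a distribution known to the agents, posted prices work very well. The expected externality mechanism of Arrow (1979) and d'Aspremont and G\'erard-Varet (1979) is an exactly efficient posted-price mechanism. With two alternatives, and under regularity conditions, a quadratic price is asymptotically efficient without being tuned to the distribution (Goeree and Zhang 2017, Lalley and Weyl 2019), and other price schedules implement other weightings of intensity (Eguia and Xefteris 2021). Eguia, Immorlica, Lalley, Ligett, Weyl and Xefteris (2023) extend quadratic pricing to any number of alternatives. If mean values are distinct and a mild support condition holds, then in all symmetric equilibria their quadratic-transfers mechanism (QTM) selects the utilitarian optimum with probability tending to one, and payments vanish.\footnote{Monroe and Waggoner (2024) give non-asymptotic welfare bounds for QTM when the realized values are common knowledge.}

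In a large group with independent values and distinct means, however, everybody already knows which alternative is best. The group has something to learn from the vote when the distribution of values is itself uncertain. An agent's own value then tells her something about how close the vote will be, so different agents expect different returns from a vote. Weyl (2017) examines this effect for binary quadratic voting, using approximations and parametric examples, and finds losses that are small in the cases he regards as plausible. Eguia et al.\ (2023, Section 4) observe that their theorem does not extend to beliefs that are correlated with preferences. This leaves open how large the failure can be, and whether a different price schedule, a richer ballot or a different counting rule would repair it.

We show that the failure can be complete and that no such repair exists. For every $m\ge2$ and $\varepsilon>0$ there is an open set of environments in which, once the group is large, \emph{every equilibrium of every posted-price mechanism} selects the utilitarian optimum with probability at most $1/m+\varepsilon$ (Theorem \ref{th:main}). Drawing the alternative by lot achieves $1/m$. The mistakes are not near misses: with probability at least $1-1/m-\varepsilon$, the chosen alternative yields less than the fraction $\varepsilon$ of the optimal welfare. The designer may know the prior, treat agents asymmetrically, ask them about their beliefs, give up budget balance, and choose the equilibrium.

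In these environments the issue usually concerns a small minority. One might therefore hope that posted prices still do well when decisions are weighted by their stakes. With many alternatives they need not. For $m\ge100$ there are environments in which no posted-price mechanism obtains more than the fraction $20/\sqrt m$ of optimal expected welfare in large groups (Theorem \ref{th:welfare}). We match this order in $m$ with a variant of QTM in which votes are nonnegative and are counted through squared totals. When priced for a welfare target $w$, it secures in every equilibrium at least $w/(36\sqrt m)$ times the probability that the target is attainable, however the types are correlated (Theorem \ref{th:positive}).

The arguments build on several earlier ideas. It is known that in all-pay auctions correlation can reverse the ordering of types' incentives to bid; Krishna and Morgan (1997) and Siegel (2014) impose conditions that exclude this. Adding incentive constraints around a cycle to eliminate prices goes back to Rochet (1987), and weighting them by a flow is central in Cai, Devanur and Weinberg (2016). Brooks and Du (2021, 2024) bound all mechanisms at once by building information structures in which local constraints add up to a derivative of the allocation. Our construction is in their spirit, but values here are private, so the obstruction must come from the form of the payments. This also separates our result from the impossibility theorem of Jehiel and Moldovanu (2001), which rests on interdependent values. The counting rule in Theorem \ref{th:positive} is a Tullock (1980) lottery whose weights follow the quadratic funding formula of Buterin, Hitzig and Weyl (2019).

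The negative results concern the worst case, and they assume that ballots are cast simultaneously. They do not say that quadratic voting performs badly in typical applications. They say that no choice of prices and counting rule extends its efficiency theorems to general aggregate uncertainty.

\section{Model Assumptions and Main Results}

There are $n\ge2$ agents and $m\ge2$ alternatives. An \emph{environment} consists of a finite set $T$ of types, a value function $u:T\to[0,1]^m$, and a prior $\Pi$ on the simplex $\Delta(T)$. An unobserved \emph{state} $\theta$ is drawn from $\Pi$, and the types $t_1,\dots,t_n$ are then drawn independently from $\theta$. Agent $i$ observes only $t_i$. Her value vector is $U^i=u(t_i)$, and she maximizes the expected value of the chosen alternative minus her net payment. The environment is common knowledge. We write $\bar\theta_t=E\theta_t$ for the prior frequency of type $t$, which we take to be positive.

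A \emph{posted-price mechanism} is any mechanism of the following form.

\begin{assumption}\label{as:posted}
The agents simultaneously submit ballots $a^1,\dots,a^n$ from arbitrary measurable spaces. The chosen alternative $C$ is drawn from a lottery $Q(a^1,\dots,a^n)$, and the net payment of agent $i$ is
\[
p_i(a^i)-r_i(a^{-i}),
\]
where $Q$, $p_i\ge0$ and $r_i$ are measurable.
\end{assumption}

This class contains QTM, binary quadratic voting, vote buying at any other price schedule, the expected externality mechanism, and all one-shot voting rules without money.\footnote{Theorems \ref{th:main} and \ref{th:welfare} also hold if $p_i$ depends on a private cost shock that is independent of everything else, as in costly voting models in the tradition of Ledyard (1984). In the proof of Lemma \ref{lem:cycle}, let each type imitate the other type with the same shock, and average over the shock.} The rebates $r_i$ play no role in incentives. \emph{Equilibrium} means Bayes-Nash equilibrium, possibly mixed and possibly asymmetric.

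Let
\[
W_j=\frac1n\sum_{i=1}^nU^i_j,\qquad W^*=\max_jW_j .
\]
Thus $W_C$ is the welfare per capita of the chosen alternative, and $W^*$ is that of the utilitarian optimum.

To show that the negative results do not depend on exact coincidences in the prior, we work with \emph{smooth} environments, defined as follows.

\begin{assumption}\label{as:smooth}
The prior has a density $f$ on the hyperplane $H=\{\theta\in\mathbb R^T:\sum_t\theta_t=1\}$ that is continuously differentiable on $H$ and vanishes outside $\Delta(T)$.
\end{assumption}

For fixed $T$, we give the smooth environments the topology of uniform convergence of $u$, $f$ and $\nabla f$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $m\ge2$ and $0<\varepsilon<1$. There are a finite set $T$, a nonempty open set of smooth environments on $T$, and an integer $n_0$ such that, in each of these environments and for all $n\ge n_0$, every equilibrium of every posted-price mechanism satisfies
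\begin{equation}\label{eq:main}
P\{W_C\ge\varepsilon W^*\}\le\frac1m+\varepsilon .
\end{equation}
In particular, a utilitarian optimum is chosen with probability at most $1/m+\varepsilon$.
\end{theorem}

The mechanism may depend on $n$ and on the environment. The constant $1/m$ cannot be lowered, because the uniform lottery is a posted-price mechanism. The next result weights each decision by its stakes.

\begin{theorem}\label{th:welfare}
Let $m\ge100$. There are a finite set $T$, a nonempty open set of smooth environments on $T$, a number $w>0$ and an integer $n_0$ such that, in each of these environments and for all $n\ge n_0$, we have $P\{W^*\ge w\}\ge0.6$, while every equilibrium of every posted-price mechanism satisfies
\[
EW_C\le\frac{20}{\sqrt m}\,w\,P\{W^*\ge w\}\le\frac{20}{\sqrt m}\,EW^* .
\]
\end{theorem}

For the converse, define the \emph{squared-tally mechanism} with price $c>0$. Each agent buys a vector $a^i\in[0,\infty)^m$ of votes and pays $c\sum_j(a^i_j)^2$, which is divided equally among the other agents. Alternative $j$ is chosen with probability
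\begin{equation}\label{eq:rule}
Q_j=\frac1{2m}+\frac12\,\frac{Z_j^2}{\sum_kZ_k^2},\qquad\text{where}\quad Z_j=\frac1{\sqrt m}+\sum_ia^i_j .
\end{equation}

\begin{theorem}\label{th:positive}
Let $w>0$ and $c=nw/(2\sqrt m)$. For all $n,m\ge2$ and every environment, the squared-tally mechanism has an equilibrium. In every equilibrium, each agent pays at most $\sqrt m/(2nw)$, and
\[
EW_C\ge\frac1{36\sqrt m}\,w\,P\{W^*\ge w\}.
\]
The same holds for an arbitrary common prior on $T^n$.
\end{theorem}

Thus the best guarantee that posted prices can offer against the benchmark $wP\{W^*\ge w\}$, for all targets and environments, has order exactly $m^{-1/2}$. The target can be dispensed with at the cost of an additive error and a factor logarithmic in that error.

\begin{corollary}\label{cor:free}
For each integer $D\ge1$ there is a budget-balanced posted-price mechanism with quadratic prices, depending only on $n$, $m$ and $D$, such that in every equilibrium of every environment each agent pays at most $2^D\sqrt m/(2n)$ and
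\[
EW_C\ge\frac{EW^*-2^{-D}}{36D\sqrt m}.
\]
\end{corollary}

The intuition for Theorem \ref{th:main} is as follows. A posted price is paid in every state, but a ballot is useful only when it is pivotal. An agent's willingness to pay is therefore her value times her posterior probability of being pivotal. By Bayes' rule, this probability has the prior frequency $\bar\theta_t$ of her type in its denominator. So values enter the incentive constraints only through the ratios $u(t)/\bar\theta_t$.

Now take an issue that normally concerns a very small minority, but that concerns everyone in a rare crisis. An agent who cares about the issue infers that there probably is a crisis. The frequencies $\bar\theta_t$ of the concerned types are then determined by the crisis, even though it almost never occurs. If intense types are proportionally more common in the crisis, intensity cancels from the ratios $u(t)/\bar\theta_t$.

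A designer could still try to detect exaggeration by comparing a ballot with the others. To prevent this, we arrange the types along chains, so that an agent who poses as the next type in her chain looks like a small shift in the state. Each chain ends in an indifferent type, who will not pay for influence.

\section{Proofs of Theorems \ref{th:main}--\ref{th:positive}}

The argument has six steps. Step 1 derives a restriction that holds for all posted-price mechanisms and all $n$. Step 2 constructs environments in which this restriction takes a simple form. Steps 3 and 4 choose the parameters of the construction, and Steps 5 and 6 analyze the squared-tally mechanism. The intermediate results are proved in the Appendix.

\medskip\noindent\textbf{Terminology and Notation.}\newline
We write $e_j$ and $\delta_t$ for the unit vectors of $\mathbb R^m$ and $\mathbb R^T$, $\langle\cdot,\cdot\rangle$ for the inner product, and $|\cdot|$ for the Euclidean norm. The derivative in the direction $\delta_s-\delta_t$, which moves population from type $t$ to type $s$, is denoted $\partial_{ts}$. The vector of mean values in state $\theta$ is $\mu(\theta)=\sum_t\theta_tu(t)$. Since each $W_j$ has conditional variance at most $1/(4n)$,
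\begin{equation}\label{eq:lln}
E\max_j|W_j-\mu_j(\theta)|\le\sqrt{m/(4n)} .
\end{equation}
A \emph{choice rule} is a polynomial map $q$ from $\Delta(T)$ to lotteries over the alternatives. Every strategy profile induces a choice rule, namely $q_j(\theta)=P\{C=j\mid\theta\}$.

\medskip\noindent\textbf{Step 1. Prices cancel around cycles.}\newline
For a choice rule $q$ and types $t,s$, define
\begin{equation}\label{eq:gamma}
\Gamma_{ts}(q)=\frac1{\bar\theta_t}\,E\big[\theta_t\langle u(t),\partial_{ts}q(\theta)\rangle\big].
\end{equation}
This is the gain from the outcome when type $t$ imitates type $s$, added over all agents.

\begin{lemma}\label{lem:cycle}
If $q$ is induced by an equilibrium of a posted-price mechanism, then for every cycle of types $s_0,s_1,\dots,s_N=s_0$,
\[
\sum_{k=0}^{N-1}\Gamma_{s_ks_{k+1}}(q)\le0 .
\]
\end{lemma}

In a smooth environment, integration by parts gives
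\begin{equation}\label{eq:parts}
\Gamma_{ts}(q)=-\frac1{\bar\theta_t}\int_{\Delta(T)}\langle u(t),q(\theta)\rangle\,\partial_{ts}\big(\theta_tf(\theta)\big)\,d\theta .
\end{equation}
Hence $\Gamma_{ts}(q)$ is continuous in the environment, uniformly over all choice rules $q$.

\medskip\noindent\textbf{Step 2. A family of environments.}\newline
Fix two positive probability densities $f^0,f^1$ on $\mathbb R^m$ that are symmetric in their arguments and have Lipschitz logarithms. Let $g^0,g^1$ be their one-dimensional marginals. Fix also $\beta\in(0,1)$ and $\sigma_0\in(0,1]$, and put $\sigma_1=1$.

Let $\omega\in\{0,1\}$ equal $1$ with probability $\beta$, and given $\omega$ let $X$ have density $f^\omega$. Here $\omega=1$ is the crisis, $\sigma_\omega$ is the share of the population that is concerned, and $X_j$ describes the supporters of alternative $j$. Define
\[
\rho=(1-\beta)\sigma_0g^0+\beta g^1,\qquad S_j=\frac{\partial\log f^\omega}{\partial x_j}(X).
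\]
The \emph{scores} $S_j$ are bounded and are defined almost surely.

\begin{proposition}\label{prop:embed}
For every $\eta>0$ there are a finite set $T$, a nonempty open set of smooth environments on $T$, a constant $\kappa>0$ and an integer $n_0$ with the following property. For each of these environments, each $n\ge n_0$, and each equilibrium of a posted-price mechanism, $(W,C)$ can be realized on a common probability space with $(\omega,X)$ so that
\begin{align}
E\max_j\big|\kappa W_j-\sigma_\omega\rho(X_j)\big|&\le\eta,\label{eq:a}\\
E\,S_C&\ge-\eta.\label{eq:b}
\end{align}
\end{proposition}

In the construction, the supporters of $j$ move along a chain of types as $X_j$ increases. The value of each type is proportional to the expected flow of population out of that type. This yields \eqref{eq:a}. It also makes the sum of the terms \eqref{eq:gamma} along the chain proportional to the expected derivative of $q_j$ with respect to $X_j$. Lemma \ref{lem:cycle} says that this expected derivative is not positive, and integration by parts yields \eqref{eq:b}.

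It remains to choose densities for which the valuable alternatives have negative scores.

\medskip\noindent\textbf{Step 3. Proof of Theorem \ref{th:main}.}\newline
Put $\gamma=\varepsilon/7$ and
\[
f^0(x)\propto\exp\Big\{\frac1m\sum_jx_j-(1+\gamma)\max(0,x_1,\dots,x_m)\Big\}.
\]
Let $J$ be the index of the largest coordinate of $X$. Integrating out the other coordinates shows that, under $f^0$, the density of $X_J$ is proportional to $e^y$ for $y\le0$ and to $e^{-\gamma y}$ for $y>0$. So $f^0$ can be normalized, and $P\{X_J\le0\mid\omega=0\}=\gamma/(1+\gamma)<\gamma$. When $\omega=0$, the scores are
\begin{equation}\label{eq:score}
S_j=\frac1m-(1+\gamma)\mathbf 1\{j=J,\ X_J>0\}.
\end{equation}

Choose $d$ and $\Lambda$ so large that each of the events
\begin{equation}\label{eq:events}
X\in[-d,d]^m,\qquad\max_{k\ne J}e^{-\Lambda(X_J-X_k)}\le\varepsilon/4
\end{equation}
has probability at least $1-\gamma$ under $f^0$. Let $f^1$ be the product density with marginal $g^1(y)=(\Lambda/2)e^{-\Lambda|y-d|}$, so that $S_j\le\Lambda$ when $\omega=1$. Put $\beta=\gamma/(1+\Lambda)$, and choose $\sigma_0$ so small that $\sigma_0g^0\le\beta g^1$ on $[-d,d]$. Finally, let $r=\sigma_0\min_{[-d,d]}\rho>0$, and apply Proposition \ref{prop:embed} with $\eta=\gamma\min(1,\varepsilon r/5)$.

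Let $\mathcal A$ be the event that $\omega=0$, $X_J>0$, both conditions in \eqref{eq:events} hold, and
\[
\max_j|\kappa W_j-\sigma_\omega\rho(X_j)|\le\varepsilon r/5 .
\]
The last condition fails with probability at most $\gamma$, by \eqref{eq:a} and Markov's inequality. Hence $P(\mathcal A)\ge1-5\gamma$.

On $[-d,d]$ we have $\beta g^1\le\rho\le2\beta g^1$, and $g^1(y)$ is proportional to $e^{\Lambda y}$. So on $\mathcal A$ we have $\rho(X_k)\le(\varepsilon/2)\rho(X_J)$ for all $k\ne J$. Since $r\le\sigma_0\rho(X_J)$, it follows that
\[
\kappa W_k\le0.7\,\varepsilon\sigma_0\rho(X_J)\qquad\text{and}\qquad\kappa W_J\ge0.8\,\sigma_0\rho(X_J).
\]
Thus on $\mathcal A$ every alternative other than $J$ has welfare below $\varepsilon W^*$.

On the other hand, \eqref{eq:b} and \eqref{eq:score} give
\[
-\gamma\le ES_C\le\frac1m-P\{\omega=0,\ X_J>0,\ C=J\}+\beta\Lambda .
\]
As $\beta\Lambda\le\gamma$, we obtain $P(\mathcal A\cap\{C=J\})\le1/m+2\gamma$. Therefore
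\[
P\{W_C\ge\varepsilon W^*\}\le\frac1m+2\gamma+5\gamma=\frac1m+\varepsilon .
\]
This proves Theorem \ref{th:main}.\qed

\medskip\noindent\textbf{Step 4. Proof of Theorem \ref{th:welfare}.}\newline
Let $\ell(y)=e^y/(1+e^y)$. Take $f^0$ and $f^1$ to be the product densities with marginals
\[
g^0(y)=\frac{\sin(\pi/m)}{\pi}\,\frac{e^{y/m}}{1+e^y},\qquad g^1(y)=\ell(y)\big(1-\ell(y)\big).
\]
The first integrates to one by Euler's reflection formula. Apply Proposition \ref{prop:embed} with $\sigma_0=1$, $\beta=m^{-1/2}\le0.1$ and $\eta=10^{-4}/m$.

The score $S_j$ equals $1/m-\ell(X_j)$ when $\omega=0$, and $1-2\ell(X_j)$ when $\omega=1$. In both cases $S_j\le1/m+\omega-\ell(X_j)$. So \eqref{eq:b} gives $E\ell(X_C)\le1/m+\beta+\eta$. Moreover $g^0\le1/m$ and $g^1\le\ell$, so $\rho\le1/m+\beta\ell$. By \eqref{eq:a},
\begin{equation}\label{eq:upper}
\kappa\,EW_C\le\frac1m+\beta\Big(\frac1m+\beta+\eta\Big)+\eta\le\frac{2.2}m .
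\end{equation}

We next bound $W^*$ from below. Since $\int_{-1}^1(1+e^y)^{-1}dy=1$ and $m\ge100$, the density $g^0$ gives the interval $[-1,1]$ probability at least $0.98/m$. The density $g^1$ gives it probability greater than $0.4$. So some $X_j$ lies in $[-1,1]$ with probability at least $1-e^{-0.98}>0.62$. For such a $j$ we have $\rho(X_j)\ge\beta g^1(1)>0.196\beta$.

By Markov's inequality, the error inside \eqref{eq:a} exceeds $0.006\beta$ with probability less than $0.02$. With $w=0.19\beta/\kappa$ we therefore have $P\{W^*\ge w\}\ge0.6$, and so
\[
\kappa\,wP\{W^*\ge w\}\ge0.114/\sqrt m .
\]
Since $2.2/0.114<20$, the theorem follows from \eqref{eq:upper}.\qed

\medskip\noindent\textbf{Step 5. Equilibria of the squared-tally mechanism.}\newline
Fix any common prior on $T^n$, and let $c=nw/(2\sqrt m)$. Denote the ballot of agent $i$ by $A^i$, and expectation conditional on $(t_i,A^i)$ by $E_i$. Put
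\[
V_j=\sum_iA^i_j,\qquad R_j=\frac{Z_j^2}{|Z|^2},\qquad Y_j=\frac{Z_j}{|Z|^2},\qquad\phi^i=E_i\langle R,U^i\rangle .
\]
Note that $|Y|=1/|Z|\le1$.

\begin{lemma}\label{lem:foc}
An equilibrium exists. In every equilibrium, almost surely,
\begin{equation}\label{eq:foc}
U^i_jE_iY_j-\phi^i\le2cA^i_j\le U^i_jE_iY_j\qquad\text{for all }i,j .
\end{equation}
\end{lemma}

By \eqref{eq:rule}, expected welfare is $EW_C=(\Phi+\Psi)/2$, where
\[
\Phi=E\langle R,W\rangle=\frac1n\sum_iE\phi^i,\qquad\Psi=\frac1m\sum_jEW_j .
\]
The next lemma says that if vote totals are often large, then expected welfare is high.

\begin{lemma}\label{lem:large}
In every equilibrium, $wP\{|Z|>2\}\le2\sqrt m\,\Phi$.
\end{lemma}

Suppose instead that vote totals are often small although a valuable alternative exists. There are only two possible reasons. Its supporters may already expect a good outcome, in which case $\Phi$ is large. Or they may think it unlikely that they are in this situation. Then agents like them must be common in other states, and $\Psi$ is large.

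\begin{lemma}\label{lem:small}
In every equilibrium, $wP\{W^*\ge w,\ |Z|\le2\}\le\sqrt m\,(16\Phi+8\Psi)$.
\end{lemma}

\medskip\noindent\textbf{Step 6. Proof of Theorem \ref{th:positive}.}\newline
Existence is part of Lemma \ref{lem:foc}. By \eqref{eq:foc}, $2c|A^i|\le|E_iY|\le1$, so each agent pays at most $1/(4c)=\sqrt m/(2nw)$. Adding the bounds in Lemmas \ref{lem:large} and \ref{lem:small} gives
\[
wP\{W^*\ge w\}\le\sqrt m\,(18\Phi+8\Psi)\le36\sqrt m\,EW_C .
\]
This proves Theorem \ref{th:positive}.\qed

\section{Discussion}

The failure in Theorem \ref{th:main} is caused by uncertainty about the state. In the environment at the center of our open set, almost every state has distinct mean values and gives positive probability to a positive multiple of each $e_j$. If the state were announced, the theorem of Eguia et al.\ (2023) would apply, and QTM would be asymptotically efficient.

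Small expected stakes are a necessary feature of Theorem \ref{th:main}. To see this, let ballots lie in $[0,1]^m$, and let $\hat a^i$ be $a^i$ minus the average of its coordinates. Charge $|\hat a^i|^2/(2mn)$, and choose $j$ with probability $(1+n^{-1}\sum_i\hat a^i_j)/m$. Truthful reporting is a dominant strategy, so \eqref{eq:main} forces $E[W^*-m^{-1}\sum_jW_j]\le m\varepsilon$. A failure of asymptotic efficiency, however, requires neither small stakes, nor a rare event, nor many types.

\begin{example}
There are two alternatives and three types: opponents $o$ with values $(0,1)$, mild supporters $l$ with values $(1/2,0)$, and keen supporters $h$ with values $(1,0)$. The prior on $(\theta_o,\theta_l,\theta_h)$ is an equal mixture of two narrow smooth bumps. They are centered, and positive, at $(0.4,0.4,0.2)$, where the alternatives tie, and at $(0.1,0.1,0.8)$, where alternative 1 is far better.

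Suppose that $EW^*-EW_C\to0$ along a sequence of equilibria of posted-price mechanisms with $n\to\infty$. By \eqref{eq:lln}, the induced probabilities $q_1$ converge to $\mathbf 1\{\mu_1>\mu_2\}$ in $\Pi$-probability. Since $\nabla f=0$ wherever $f=0$, we may pass to the limit in \eqref{eq:parts}. By the divergence theorem, $\Gamma_{lh}+\Gamma_{hl}$ converges to a positive multiple of the line integral
\[
\int_{\{\mu_1=\mu_2\}}\Big(\frac{\theta_l}{2\bar\theta_l}-\frac{\theta_h}{\bar\theta_h}\Big)f .
\]
For narrow bumps the bracket is close to $0.8-0.4>0$, which contradicts Lemma \ref{lem:cycle}. A keen supporter cares twice as much as a mild one, but she thinks a tie only a quarter as likely.
\end{example}

The restriction to posted prices is essential. Payments that depend on the other ballots can exploit correlation (Cr\'emer and McLean 1988), or they can make beliefs irrelevant. In particular, Huang and Kannan (2012) study the exponential mechanism of McSherry and Talwar (2007), which chooses $j$ with probability proportional to $\exp(\lambda\sum_iU^i_j)$. Let $F(y)=\lambda^{-1}\log\sum_je^{\lambda y_j}$, and let $y$ be the sum of the other agents' reports. They show that truthful reporting is dominant when the report $v$ costs
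\[
\langle\nabla F(y+v),v\rangle-F(y+v)+F(y).
\]
By Taylor's theorem this cost lies in $[0,\lambda/8]$ for $v\in[0,1]^m$. One can balance the budget by ignoring one agent's report and giving her all payments (Green and Laffont 1977). The expected loss per capita is then at most $(1+\lambda^{-1}\log m)/n$. With $\lambda=n^{-1/2}$, both individual charges and losses vanish in the truthful equilibrium of every environment. So budget balance, small charges and independence from the prior are compatible with asymptotic efficiency under aggregate uncertainty. What has to be given up is a price that is known when the ballot is cast.

Three limitations remain. First, the type sets in Theorems \ref{th:main} and \ref{th:welfare} may be large, and the open sets may be very small. Second, the constants in Theorems \ref{th:welfare} and \ref{th:positive} are far apart, so these theorems identify only the order in $m$. We do not know whether the factor $D$ in Corollary \ref{cor:free} can be removed, and we do not claim that the squared-tally mechanism is efficient under independent values. Third, Assumption \ref{as:posted} excludes polls, running tallies and other communication before the vote. Our results suggest that procedures of this kind, together with contingent prices, are where a general efficiency theorem for vote buying should be sought.

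\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:cycle}]
Let $\hat q(t_1,\dots,t_n)$ be the equilibrium lottery given the types. Let $\hat p_i(t)$ be the expected price paid by agent $i$ when her type is $t$; it is finite in equilibrium. Put
\[
d^i_{ts}(\theta)=\sum_{t_{-i}}\big[\hat q(s,t_{-i})-\hat q(t,t_{-i})\big]\prod_{i'\ne i}\theta_{t_{i'}} .
\]
Given $t_i=t$, the state has law $(\theta_t/\bar\theta_t)\Pi(d\theta)$, and the other types are independent draws from the state. Type $t$ can use the strategy of type $s$. Doing so leaves her rebate unchanged. Because the price depends only on her own ballot, her expected price becomes $\hat p_i(s)$, whatever her beliefs. Hence
\[
\frac1{\bar\theta_t}E\big[\theta_t\langle u(t),d^i_{ts}(\theta)\rangle\big]\le\hat p_i(s)-\hat p_i(t).
\]
Now $q(\theta)=\sum_{t_1,\dots,t_n}\hat q(t_1,\dots,t_n)\prod_i\theta_{t_i}$, so the product rule gives $\partial_{ts}q=\sum_id^i_{ts}$. Summing over agents,
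\[
\Gamma_{ts}(q)\le\sum_i\hat p_i(s)-\sum_i\hat p_i(t).
\]
The right side sums to zero around a cycle.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
Let $B$ be a Lipschitz constant for $\log f^0$ and $\log f^1$, so that $|S_j|\le B$. Each $\log g^\omega$ is also $B$-Lipschitz, which gives $g^\omega(y)\le e^B\int_y^{y+1}g^\omega$. So $g^\omega$ is continuous, is bounded, and tends to zero at $\pm\infty$.

\medskip\noindent\emph{(i) Truncation.}
For $b>0$, let $X^b=X$ if $X\in[-b,b]^m$. Otherwise let $X^b$ be a fresh draw from $f^\omega$ conditioned on this cube. Given $\omega$, the vector $X^b$ has density $f^\omega/z^\omega_b$ on the cube, where $z_b^\omega\to1$ as $b\to\infty$. Its marginal density $g^\omega_b$ is continuous on $[-b,b]$, vanishes outside this interval, is at most $g^\omega/z^\omega_b$, and converges pointwise to $g^\omega$. Put $\rho_b=(1-\beta)\sigma_0g^0_b+\beta g^1_b$. Using bounded convergence, fix $b$ so large that
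\begin{gather}
E\max_j|\rho_b(X^b_j)-\rho(X_j)|\le\eta/4,\label{eq:t1}\\
2B\,P\{X^b\ne X\}+m\max_\omega g^\omega_b(-b)\le\eta/2.\label{eq:t2}
\end{gather}
Let $S^b_j$ be the score evaluated at $X^b$. For any smooth $\varphi:[-b,b]^m\to[0,1]$, integration by parts in $x_j$ gives
\begin{equation}\label{eq:ibp}
E\Big[\frac{\partial\varphi}{\partial x_j}(X^b)\,\Big|\,\omega\Big]\ge-E\big[\varphi(X^b)S^b_j\mid\omega\big]-g^\omega_b(-b).
\end{equation}
Here we have dropped the nonnegative term from the face $x_j=b$, and used $\varphi\le1$ on the face $x_j=-b$. Write $\tau_j=X^b_j+b\in[0,2b]$.

\medskip\noindent\emph{(ii) Types, states and values.}
For an integer $K$ to be chosen, let
\[
T=\{\varnothing\}\cup\{(j,k):1\le j\le m,\ 0\le k<K\},
\]
and identify each $(j,K)$ with $\varnothing$. Let $L_j$ be the generator of the Markov chain on $T$ that moves from $(j,k)$ to $(j,k+1)$ at rate $K-k$ and leaves all other types fixed. For $j\ne j'$ we have $L_jL_{j'}=0$, so these matrices commute.

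Let $\xi$ be a random row vector in $\Delta(T)$ that is independent of $(X,X^b)$ given $\omega$. It is specified below. Define the state and the values by
\begin{equation}\label{eq:env}
\theta=\xi\exp\Big\{\sum_j\tau_jL_j\Big\},\qquad u(\varnothing)=0,\qquad u(j,k)=\frac{K-k}K\,\bar\theta_{(j,k)}\,e_j .
\end{equation}
The matrix exponential is stochastic, so $\theta\in\Delta(T)$. The values lie in $[0,1]^m$. Put $\kappa=m^2K$.

\medskip\noindent\emph{(iii) Mean values.}
First let $\xi$ equal the vector $\xi^\omega$ that puts mass $\sigma_\omega/m$ on each type $(j,0)$ and the remaining mass on $\varnothing$. The chain started at $(j,0)$ counts how many of $K$ independent standard exponential clocks have rung. Hence
\[
\theta_{(j,k)}=\frac{\sigma_\omega}mP_k(\tau_j),\qquad\text{where}\quad P_k(y)=\binom Kk(1-e^{-y})^ke^{-(K-k)y}.
\]
Let $O_1<\dots<O_K$ be the ringing times of such clocks. The density of $O_{k+1}$ is $(K-k)P_k$, so
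\[
m(K-k)\bar\theta_{(j,k)}=\int_0^\infty(K-k)P_k(y)\rho_b(y-b)\,dy=E\rho_b(O_{k+1}-b).
\]
It follows that $\kappa\mu_j(\theta)=\sigma_\omega h_K(\tau_j)$, where
\[
h_K(y)=\sum_{k<K}P_k(y)\,E\rho_b(O_{k+1}-b)=E\rho_b(O_{N+1}-b).
\]
In the last expression $N$ is binomial with parameters $K$ and $1-e^{-y}$ and is independent of the clocks, and we set $O_{K+1}=\infty$ and $\rho_b(\infty)=0$.

Fix $y\in(0,2b)$ and let $K\to\infty$. Then $N/K\to1-e^{-y}$ in probability, and the fraction of clocks that have rung by any time $y'$ tends to $1-e^{-y'}$. So $O_{N+1}\to y$ in probability. Since $\rho_b$ is bounded, and is continuous at $y-b$, we get $h_K(y)\to\rho_b(y-b)$. By bounded convergence we can fix $K$ such that
\begin{equation}\label{eq:means}
E\max_j\big|\kappa\mu_j(\theta)-\sigma_\omega\rho_b(X^b_j)\big|<\eta/4 .
\end{equation}

\medskip\noindent\emph{(iv) Smoothing.}
Now, given $\omega$, let $\xi$ have an infinitely differentiable density on $H$, supported in $\Delta(T)$ and within distance $\zeta$ of $\xi^\omega$. Define $\theta$ and $u$ again by \eqref{eq:env}, using the new frequencies $\bar\theta$. As $\zeta\to0$, they converge uniformly to those of part (iii). Fix $\zeta$ so small that \eqref{eq:means} still holds.

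For each $\tau$, the matrix $\exp\{\sum_j\tau_jL_j\}$ is invertible and stochastic. It therefore acts as an affine bijection of $H$ that maps $\Delta(T)$ into itself. Since $\tau$ ranges over a compact set, $\theta$ has an infinitely differentiable density on $H$ that vanishes outside $\Delta(T)$. We have thus defined a smooth environment, which we call $\mathcal E$.

\medskip\noindent\emph{(v) The cycles.}
For a choice rule $q$, let $\Gamma(q)$ be the sum of the terms $\Gamma_{ts}(q)$ over the edges of the $m$ cycles
\[
(j,0)\to(j,1)\to\dots\to(j,K-1)\to\varnothing\to(j,0),\qquad j=1,\dots,m .
\]
In $\mathcal E$ the last edge of each cycle contributes zero, because $u(\varnothing)=0$. On the other edges, the frequency in \eqref{eq:env} cancels the denominator in \eqref{eq:gamma}. Also,
\[
\frac{\partial\theta}{\partial\tau_j}=\theta L_j=\sum_{k<K}(K-k)\theta_{(j,k)}\big(\delta_{(j,k+1)}-\delta_{(j,k)}\big).
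\]
By the chain rule, therefore,
\[
K\,\Gamma(q)=\sum_jE\sum_{k<K}(K-k)\theta_{(j,k)}\,\partial_{(j,k),(j,k+1)}q_j(\theta)=\sum_jE\,\frac{\partial q_j(\theta)}{\partial\tau_j}.
\]
Given $(\omega,\xi)$, each $q_j(\theta)$ is a smooth function of $X^b$ with values in $[0,1]$, so \eqref{eq:ibp} applies. Replacing $S^b$ by $S$ changes $E\langle q(\theta),S^b\rangle$ by at most $2B\,P\{X^b\ne X\}$. With \eqref{eq:t2}, we conclude that every choice rule satisfies
\begin{equation}\label{eq:key}
E\langle q(\theta),S\rangle\ge-K\,\Gamma(q)-\eta/2 .
\end{equation}

\medskip\noindent\emph{(vi) Nearby environments.}
Let $\mathcal E'$ be a smooth environment on $T$, and mark its objects with primes. Let $\nu$ be the total variation distance between the two priors. By \eqref{eq:parts}, there is an open neighborhood of $\mathcal E$ in which
\[
\sup_q|\Gamma'(q)-\Gamma(q)|\le\frac\eta{4K},\qquad2B\nu\le\frac\eta4,\qquad\kappa\Big(\nu+\max_{t,j}|u'_j(t)-u_j(t)|\Big)\le\frac\eta4 .
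\]
Choose $n_0$ such that $\kappa\sqrt{m/(4n_0)}\le\eta/4$.

Take $\mathcal E'$ in this neighborhood, $n\ge n_0$, and an equilibrium in $\mathcal E'$ of a posted-price mechanism, with choice rule $q$. Extend the probability space to carry a state $\theta'$ with law $\Pi'$ and $P\{\theta'\ne\theta\}=\nu$. Generate the types, the ballots and $C$ from $\theta'$, using independent randomness.

Inequality \eqref{eq:a} follows by adding four errors, each at most $\eta/4$. They come from \eqref{eq:lln}, from replacing $\mu'(\theta')$ by $\mu(\theta)$, from \eqref{eq:means}, and from \eqref{eq:t1}.

Finally, Lemma \ref{lem:cycle} gives $\Gamma'(q)\le0$, so $K\Gamma(q)\le\eta/4$. By \eqref{eq:key},
\[
ES_C=E\langle q(\theta'),S\rangle\ge E\langle q(\theta),S\rangle-2B\nu\ge-\eta,
\]
which is \eqref{eq:b}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:foc}]
A ballot that costs more than $1$ is strictly worse than the zero ballot, so ballots can be restricted to a compact set. Regard each type of each agent as a separate player. There are finitely many players and payoffs are continuous, so a mixed equilibrium exists (Glicksberg 1952).

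Up to terms she cannot affect, agent $i$ maximizes $\frac12E[\langle R,U^i\rangle\mid t_i]-c|a^i|^2$ over $a^i\ge0$. We have
\[
\frac{\partial\langle R,U^i\rangle}{\partial Z_j}=2Y_j\big(U^i_j-\langle R,U^i\rangle\big).
\]
This derivative is bounded, so we may differentiate under the expectation. In equilibrium $A^i$ is almost surely a best response, and hence
\[
2cA^i_j=\max\Big\{0,\ U^i_jE_iY_j-E_i\big[Y_j\langle R,U^i\rangle\big]\Big\}.
\]
Since $0\le Y_j\le1$, the last expectation lies in $[0,\phi^i]$. This gives \eqref{eq:foc}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:large}]
Recall that $2c/n=w/\sqrt m$. The upper bound in \eqref{eq:foc}, Jensen's inequality, and the bound $Y_j^2\le R_j$ give
\[
\frac w{\sqrt m}E\langle Y,V\rangle=\frac1n\sum_{i,j}E\big[2cA^i_jE_iY_j\big]\le\frac1n\sum_{i,j}E\big[U^i_j(E_iY_j)^2\big]\le\sum_jE[W_jY_j^2]\le\Phi .
\]
By the Cauchy-Schwarz inequality,
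\[
\langle Y,V\rangle=1-\frac{\sum_jZ_j}{\sqrt m\,|Z|^2}\ge1-\frac1{|Z|}\ge\frac12\,\mathbf 1\{|Z|>2\}.
\]
The two displays together prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Let $G=\{W^*\ge w,\ |Z|\le2\}$, and let $G_j$ be the part of $G$ on which $j$ is the utilitarian optimum of lowest index. Put $\pi^i_j=E_i\mathbf 1_{G_j}$ and $\pi^i=\sum_j\pi^i_j$. Then
\begin{equation}\label{eq:split}
wP(G)\le E[W^*\mathbf 1_G]=\frac1n\sum_{i,j}E[U^i_j\pi^i_j].
\end{equation}
Call alternative $j$ \emph{urgent} for agent $i$ if $U^i_j\pi^i\ge8\sqrt m\,\phi^i$. The alternatives that are not urgent contribute at most $8\sqrt m\,\phi^i$ to $\sum_jU^i_j\pi^i_j$.

Suppose that $j$ is urgent for $i$. On $G$ we have $Y_j\ge1/(4\sqrt m)$, so $E_iY_j\ge\pi^i/(4\sqrt m)$. Hence $\phi^i\le\frac12U^i_jE_iY_j$, and the lower bound in \eqref{eq:foc} gives $U^i_jE_iY_j\le4cA^i_j$. By the conditional Cauchy-Schwarz inequality,
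\[
E_iY_j\cdot E_i\Big[\frac{\mathbf 1_{G_j}}{Z_j}\Big]\ge\Big(E_i\Big[\frac{\mathbf 1_{G_j}}{|Z|}\Big]\Big)^2\ge\frac{(\pi^i_j)^2}4 .
\]
Therefore $U^i_j(\pi^i_j)^2\le16cA^i_jE_i[\mathbf 1_{G_j}/Z_j]$. Using the inequality $x\le\sqrt m\,x^2/16+4/\sqrt m$ and the identity $c\sqrt m=nw/2$, we obtain
\[
U^i_j\pi^i_j\le\frac{nw}2\,A^i_j\,E_i\Big[\frac{\mathbf 1_{G_j}}{Z_j}\Big]+\frac{4U^i_j}{\sqrt m}.
\]
The right side is nonnegative for every $j$, so we may sum it over all alternatives. Substituting into \eqref{eq:split},
\[
wP(G)\le\frac w2\sum_jE\Big[\mathbf 1_{G_j}\frac{V_j}{Z_j}\Big]+4\sqrt m\,\Psi+8\sqrt m\,\Phi .
\]
Since $V_j\le Z_j$, the first term on the right is at most $wP(G)/2$. Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
Each agent submits $D$ ballots, one for each squared-tally mechanism with target $w\in\{2^{-1},\dots,2^{-D}\}$. She pays the average of their prices, and this payment is divided among the others. One of the $D$ tallies, drawn uniformly, determines the outcome. Payoffs are averages of the payoffs in the $D$ separate games, so an equilibrium induces an equilibrium of each game. The claims follow from Theorem \ref{th:positive} and the inequality
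\[
\sum_{k=1}^D2^{-k}\mathbf 1\{x\ge2^{-k}\}\ge x-2^{-D},\qquad0\le x\le1,
\]
applied to $x=W^*$.
\end{proof}

\end{document}
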